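# The length of the lasso path in Gaussian deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locating atoms in a blurred micrograph is a sparse deconvolution problem. Ting, Raich, and Hero solve it with the lasso, choosing the hyperparameter along the solution path computed by least angle regression (LARS). This paper asks how long that path can be when the system matrix is a Gaussian blur. In two or more dimensions, a single critical width of the point spread function (psf) decides the answer. Up to that width, LARS takes at most one step per pixel. At every larger width, there is an image supported on a patch of side $2\ell+1$ for which it takes exponentially many steps in $\ell$. No intermediate regime exists. The critical coherence is about 0.18 in 2-d and 0.12 in 3-d, where the condition number is only about 2. Under additive white Gaussian noise (AWGN), the expected path length is nearly linear in the number of pixels unless the signal-to-noise ratio (SNR) is large.

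## I. Introduction

An instrument that images a molecule records a few atoms through a psf that is wide compared with the pixel spacing. Neighboring columns of the system matrix $\mathbf H$ are therefore strongly correlated. For this setting, Ting, Raich, and Hero [1] proposed lasso-SURE, which minimizes Stein's unbiased risk estimate (SURE) over the lasso path. They regard the search as inexpensive, because LARS [2], [3] produces the path one linear segment at a time and convolutions are fast. The total cost, however, depends on the number of segments. The question studied here is: for the Gaussian blur, how many segments can there be, and how does the answer depend on the coherence?

Short paths are guaranteed when the columns interact weakly. For noiseless $k$-sparse data and coherence of order $1/k$, LARS stops after $k$ steps [4]. No variable ever leaves the support under the positive cone condition of [2], or when $(\mathbf H'\mathbf H)^{-1}$ is diagonally dominant [5]. Polynomial bounds also hold when the entries of $\mathbf H$ are randomly perturbed [6], [7], but such a perturbation destroys the convolution structure.

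In the other direction, Mairal and Yu [8] showed that the worst case with $M$ variables is $(3^M+1)/2$ segments. Earlier examples of this kind exist for parametric linear programs [9] and support vector machines [10]. The matrix in [8] is designed together with the data, and it becomes severely ill-conditioned as $M$ grows. In deblurring, the matrix is prescribed, and its condition number is bounded independently of the image size. Only the image can be chosen.

Three results are obtained.

1. For Gaussian blur in dimension $d\ge2$, the sufficient condition of [5] marks the exact boundary between linear and exponential worst-case path length.
2. In 1-d, there are fixed Gaussian psfs for which the path has $2^{cM}$ segments. This matches the general upper bound of [8] up to the base.
3. Under AWGN, the expected length is bounded in terms of the peak SNR.

Section II formulates the problem, and Section III states the results. Critical values are tabulated in Section IV, and Section V lists open questions. The longer proofs are in the appendices.

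## II. Problem formulation

Let $L$ be even. An image $\underline\theta$ has $M=L^d$ pixels and is identified with an $L$-periodic function on $\mathbb Z^d$. The observation is

$$\underline y=\mathbf H\underline\theta+\underline w ,$$

where $\mathbf H$ is circular convolution with the sampled Gaussian psf

$$h(k)=\prod_{i=1}^d g_{k_i},\qquad g_k=c_\nu\,\nu^{k^2},\qquad 0<\nu<1 .$$

A larger $\nu$ means a wider psf. By Jacobi's triple product identity,

$$\hat g(\omega)\triangleq\sum_k g_ke^{\mathrm ik\omega}\ \propto\ \prod_{i\ge1}|1+r_ie^{\mathrm i\omega}|^2,\qquad r_i=\nu^{2i-1}. \tag{1}$$

The eigenvalues of $\mathbf H$ thus lie between $\hat g(\pi)^d>0$ and $\hat g(0)^d$. Rescaling $\mathbf H$ does not affect path lengths, so $c_\nu>0$ is chosen to make the mean of $\hat g^{-2}$ over $[-\pi,\pi]$ equal to 1.

For $\lambda>0$, the lasso estimate is

$$\hat{\underline\theta}(\lambda)=\operatorname*{argmin}_{\underline x}\ \tfrac12\|\underline y-\mathbf H\underline x\|_2^2+\lambda\|\underline x\|_1 .$$

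It is unique, continuous, and piecewise linear in $\lambda$ [2], [8]. A *segment* is a maximal open interval on which its sign vector is constant. Let $K(\underline y)$ be the number of segments. LARS, meaning its lasso variant, traverses them in order of decreasing $\lambda$.

Let $\mathbf G=\mathbf H'\mathbf H$, and let $q$ be the convolution inverse of $h*h$ on $\mathbb Z^d$. The normalization gives $q(0)=1$. With $\underline u=\mathbf H'(\underline y-\mathbf H\hat{\underline\theta})$, the optimality conditions are

$$\hat{\underline\theta}=\mathbf H^{-1}\underline y-q*\underline u,\qquad |u_k|\le\lambda,\qquad u_k=\lambda\operatorname{sgn}\hat\theta_k\ \text{ if }\hat\theta_k\ne0. \tag{2}$$

Constants below depend only on $\nu$ and $d$.

## III. Path length

### A. The critical width

Define $R=R(\nu)\triangleq\hat g(\pi)^{-2}$. Then $R^d$ is the ratio of the peak power gain of the inverse filter to its average power gain.

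**Proposition 1.** *One has*

$$q(k)=(-1)^{k_1+\dots+k_d}\,m(k),\qquad m(k)=\prod_{i=1}^d a_{k_i},$$

*where $a_k=a_{-k}>0$, $a_0=1$, and $\sum_ka_k=R$. In addition:*

- *(i) $\nu a_k\le a_{k+1}<a_k$ for $k\ge0$;*
- *(ii) $a_k/(k\nu^k)$ has a finite positive limit as $k\to\infty$;*
- *(iii) $R(\nu)$ is continuous and increases strictly from 1 to $\infty$;*
- *(iv) if $d\ge2$ and $R^d>2$, then $\nu/(1-\nu)>1/(6d)$.*

The proof is in Appendix I. By (iii), there is a unique $\nu_d$ satisfying

$$R(\nu_d)^d=2. \tag{3}$$

**Theorem 1.**

*(a) Let $d\ge1$ and $\nu\le\nu_d$. For every $\underline y$, no pixel leaves the support as $\lambda$ decreases, and $K(\underline y)\le M+1$.*

*(b) Let $d\ge2$ and $\nu>\nu_d$. There are constants $c,\ell_0>0$ with the following property. For all integers $\ell\ge\ell_0$ and even $L>2\ell$, there is an image $\underline\theta$, supported on the patch $\|k\|_\infty\le\ell$ and with $\|\underline\theta\|_\infty=R^d$, such that*

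$$K(\mathbf H\underline\theta+\underline w)\ge2^{\lfloor c\ell\rfloor}\qquad\text{whenever }\|\underline w\|_\infty\le\nu^\ell .$$

*At least this many segments meet the interval $1/8\le\lambda\le3/8$.*

The image in (b) is sparse when $L\gg\ell$. Taking $L=2\ell+2$ instead gives a path length exponential in $M^{1/d}$. Part (a) applies the criterion of [5], and its short proof is included for completeness.

**Proof.** (a) The matrix $\mathbf G^{-1}$ is the periodization of $q$. Since $L$ is even, its absolute row sums equal $R^d\le2$, and its diagonal entries exceed 1. It is therefore strictly diagonally dominant.

Consider a segment with nonempty support $S$, and put $\underline v=d\underline u/d\lambda$. By (2), $-d\hat{\underline\theta}/d\lambda=\mathbf G^{-1}\underline v$. At any $j$ where $|v_j|$ is maximal, $(\mathbf G^{-1}\underline v)_j$ is nonzero and has the sign of $v_j$. Such a $j$ must lie in $S$, where $v_j=\operatorname{sgn}\hat\theta_j$. Hence $\|\underline v\|_\infty=1$, and every $j\in S$ attains the maximum. Each nonzero $|\hat\theta_j|$ therefore grows as $\lambda$ decreases, and the supports are nested.

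(b) Combine Props. 2 and 3 below. $\blacksquare$

### B. Null patterns

When all pixels are active with signs $s$, (2) shows that the estimate moves with velocity $-q*s$. A pixel where this velocity vanishes has no motion of its own, so even a weak signal from a distant pixel can switch it on and off. Let $e_1,\dots,e_d$ be the standard unit vectors.

**Definition 1.** A *null pattern* with even period $D$ is a map $s:\mathbb Z^d\to\{-1,1\}$ such that $s(k+De_1)=s(k)$ for all $k$, $s(0)=1$, and $(q*s)(0)=0$.

Every multiple of $D$ is also a period, and $q*s$ vanishes at every multiple of $De_1$.

**Proposition 2.** *If $d\ge2$ and $\nu>\nu_d$, a null pattern exists.*

**Proposition 3.** *In any dimension, the existence of a null pattern implies the conclusion of Thm. 1(b).*

Prop. 2 is proved in Appendix I using Kakeya's greedy argument for subsums of a series [11]. The work lies in verifying his condition for every $\nu>\nu_d$. Prop. 3 is proved in Appendix II. There, pairs of pixels along one row act as tent maps, and each pair doubles the number of oscillations it receives. Repeated folding is a familiar source of exponential complexity [8], [9], [12]. Here it has to be produced by the given psf.

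**Theorem 2.** *Let $d=1$. The conclusion of Thm. 1(b) holds for a sequence of values $\nu>\nu_1$ converging to $\nu_1$. For each of them, there is a $c'>0$ such that $\max_{\underline y}K(\underline y)\ge2^{c'M}$ for all large even $M$.*

The proof is in Appendix I.

### C. The effect of noise

Suppose that $\underline w\sim\mathcal N(\underline0,\sigma^2\mathbf I)$. If $\sigma\le\nu^\ell/(2\sqrt{\log M})$, the noise condition of Thm. 1(b) holds with probability at least $1-2/M$.

For small $\sigma$, lasso-SURE cannot avoid the long stretch by stopping early. Its criterion is equivalent to $\|\underline y-\mathbf H\hat{\underline\theta}\|_2^2+2\sigma^2\|\hat{\underline\theta}\|_0$, which is at most $2\sigma^2M$ at $\lambda=0$. The residual norm is nondecreasing in $\lambda$, and by (2) it is at least $1/(8\|\mathbf H\|_2)$ at $\lambda=1/8$. If $2\sigma^2M<1/(8\|\mathbf H\|_2)^2$, the minimizer therefore lies below $1/8$.

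The next theorem shows that a high SNR is necessary for a large expected length.

**Theorem 3.** *For every $\nu$ and $d$, there is a constant $C$ such that, for all $L$, $\underline\theta$, and $\sigma>0$,*

$$E\,K(\underline y)\le CM\left(\frac{\|\underline\theta\|_\infty}{\sigma}+\sqrt{\log M}\right).$$

The proof is in Appendix III. It is in the spirit of the right-hand-side perturbation used for linear programs in [13].

## IV. Numerical values

Table I gives rounded solutions of (3), together with the resulting properties of $\mathbf H$ for large $L$. The proofs do not use these values.

**Table I.** The critical Gaussian psf.

| $d$ | $\nu_d$ | Standard deviation (pixels) | Coherence | Condition number |
|---|---|---|---|---|
| 1 | 0.184 | 0.54 | 0.35 | 2.2 |
| 2 | 0.090 | 0.46 | 0.18 | 2.1 |
| 3 | 0.059 | 0.42 | 0.12 | 2.0 |

The 2-d blur simulated in [1] has coherence 0.86. In the present model this corresponds to $\nu\approx0.74$, far above the critical value. Thm. 1(b) is asymptotic, however, and makes no claim about the $32\times32$ examples in [1].

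The infinite tails of the Gaussian are not the cause of the long paths. All the proofs remain valid if only the first factor in (1) is kept. The psf is then the separable mask with taps $(\nu,1+\nu^2,\nu)$, and

$$R=\frac{(1+\nu)^3}{(1-\nu)(1+\nu^2)} .$$

For example, the $3\times3$ mask $(1,4,1)'(1,4,1)$ has $R^2>2$ and admits exponentially long paths.

## V. Summary and future directions

For Gaussian deblurring in two or more dimensions, the worst-case behavior of LARS is decided by whether the peak power gain of the inverse filter exceeds twice its average. If it does not, pixels only enter the support. If it does, the path can be exponentially long in the side of the image, although the condition number stays bounded.

Several questions remain. For $d\ge2$, the worst case is located only between $2^{cL}$ and $3^{L^d}$. In 1-d, only a sequence of supercritical widths is covered. The constructed images take both signs, so the answer for nonnegative images may differ. Finally, the lower bounds concern exact path following, and they do not rule out other ways of minimizing SURE.

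## References

[1] M. Ting, R. Raich, and A. O. Hero III, "Sparse image reconstruction for molecular imaging," arXiv:0809.4079, 2008.

[2] B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani, "Least angle regression," *Ann. Statist.*, vol. 32, 2004.

[3] M. R. Osborne, B. Presnell, and B. A. Turlach, "A new approach to variable selection in least squares problems," *IMA J. Numer. Anal.*, vol. 20, 2000.

[4] D. L. Donoho and Y. Tsaig, "Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

[5] J. Duan, C. Soussen, D. Brie, J. Idier, and Y.-P. Wang, "On LARS/homotopy equivalence conditions for over-determined LASSO," *IEEE Signal Process. Lett.*, vol. 19, 2012.

[6] Y. Li and Y. Singer, "The well-tempered lasso," in *Proc. ICML*, 2018.

[7] D. Sharma, "Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms," arXiv:2611.41887, Thm. 5.9, 2026.

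[8] J. Mairal and B. Yu, "Complexity analysis of the lasso regularization path," in *Proc. ICML*, 2012.

[9] K. G. Murty, "Computational complexity of parametric linear programming," *Math. Programming*, vol. 19, 1980.

[10] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, vol. 3, 2012.

[11] S. Kakeya, "On the partial sums of an infinite series," *Tôhoku Sci. Rep.*, vol. 3, 1914.

[12] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[13] J. A. Kelner and D. A. Spielman, "A randomized polynomial-time simplex algorithm for linear programming," in *Proc. STOC*, 2006.

[14] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

## Appendix I. Proofs of Props. 1 and 2 and Thm. 2

### A. Proof of Prop. 1

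On the annulus $\nu<|z|<1/\nu$, write

$$F(z)\triangleq\prod_{i\ge1}(1-r_iz)^{-2}(1-r_i/z)^{-2}=\sum_kf_kz^k .$$

The coefficients are positive and symmetric, and $f_0\ge1$. By (1), $\hat g(\omega)^{-2}=F(-e^{\mathrm i\omega})/f_0$. This gives the formula for $q$, with $a_k=f_k/f_0$ and $R=F(1)/f_0$.

(i) The coefficients of $(1-\nu z)F(z)$ are nonnegative, so $a_{k+1}\ge\nu a_k$. For symmetric summable sequences $x,x'$ and $k\ge0$,

$$(x*x')_k-(x*x')_{k+1}=\sum_{j\ge0}(x_j-x_{j+1})(x'_{k-j}-x'_{k+1+j}).$$

Convolution thus preserves the property of being nonincreasing in $|k|$. The result is strictly decreasing if $x\neq0$ and $x'$ is strictly decreasing. The factor $(1-rz)^{-1}(1-r/z)^{-1}$ has coefficients $r^{|k|}/(1-r^2)$. Apply the identity with $x'$ equal to one such factor and $x$ equal to the convolution of all the others.

(ii) The only singularity of $F$ in $\nu<|z|<\nu^{-3}$ is a double pole at $1/\nu$. Hence $f_k=(Ck+C')\nu^k+O(\nu^{2k})$ with $C>0$.

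(iii) The number $1/R$ is the mean of

$$\phi(\omega)\triangleq\frac{F(e^{\mathrm i\omega})}{F(1)}=\prod_{i\ge1}\left(1+\frac{2r_i(1-\cos\omega)}{(1-r_i)^2}\right)^{-2}. \tag{4}$$

For $\omega\notin2\pi\mathbb Z$, this is continuous in $\nu$ and decreases strictly from 1 to 0. Dominated convergence gives the claim.

(iv) One has

$$\log R\le\log F(1)\le4\sum_i\frac{r_i}{1-r_i}\le\frac{4\nu}{(1-\nu)(1-\nu^2)} .$$

If $\nu/(1-\nu)\le1/(6d)$, then $\nu\le1/13$ and $d\log R\le\frac23\cdot\frac{169}{168}<\log2$. $\blacksquare$

### B. Proof of Prop. 2

Call $m(k)$ the *mass* of the site $k$, and set $\tau=\nu/(1-\nu)$. By Prop. 1(iv), $6d\tau>1$.

An *outward ray* from $k$ is a set $\{k+je:j\ge1\}$, where $e=\pm e_i$ and $e'k\ge0$. By Prop. 1(i), the masses along it decrease to zero with successive ratios at least $\nu$. If $m(k)\ge t>0$, the first mass below $t$ on the ray is at least $\nu t$. The masses below $t$ on the ray therefore sum to at least $\tau t$. With $6d$ disjoint rays of this kind, they sum to more than $t$.

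*Step 1.* For every $k\in\mathbb Z^d$,

$$\sum_{l:\ m(l)<m(k)}m(l)>m(k). \tag{5}$$

Case 1: $k=0$. The sum is $R^d-1>1$.

Case 2: $k$ has one nonzero coordinate. By symmetry, take $k=je_1$ with $j\ge1$. All sites with $|l_1|\ge j$, other than $\pm k$, have smaller mass. Their total is at least

$$2a_j\left[(1+\tau)R^{d-1}-1\right].$$

For $d=2$, one has $(1+\tau)R>\frac{13}{12}\sqrt2>\frac32$. For $d\ge3$, one has $R^{d-1}>2^{2/3}>\frac32$. In both cases the total exceeds $a_j=m(k)$.

Case 3: $k$ has at least two nonzero coordinates. Then $m(k)\le a_1^2$, while the nine sites of $\{-1,0,1\}^2\times\{0\}^{d-2}$ have mass at least $a_1^2$. Twelve disjoint outward rays leave this square within its plane, and $18(d-2)$ more leave the plane. Their number is at least $6d$, which proves (5).

*Step 2.* For even $D\ge8$, periodize the masses onto the slab $Z_D=\{k:-D/2<k_1\le D/2\}$:

$$m_D(k)=\sum_{j\in\mathbb Z}m(k+jDe_1).$$

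On $Z_D$, one has $0\le m_D-m\le\sum_{|j|\ge D/2}a_j$, and this bound tends to zero. For large $D$, inequality (5) also holds for $m_D$ on $Z_D$, as follows.

If $m_D(k)\le a_3$, use the seven sites $je_1$ with $|j|\le3$ and the rays from them perpendicular to $e_1$. There are $14(d-1)\ge6d$ such rays, and $m_D$ has the same successive ratios along them as $m$.

If $m_D(k)>a_3$, then $m(k)>a_3/2$ for large $D$. This confines $k$ to a finite set independent of $D$. For each such $k$, finitely many sites $l$ already give the strict inequality (5). These finitely many strict comparisons persist when $m$ is replaced by $m_D$ with $D$ large.

*Step 3.* List the masses $m_D$ as $t_1\ge t_2\ge\cdots$, and let $T_i=\sum_{j>i}t_j$. Step 2 gives $t_i\le T_i$. Starting from $\Sigma_0=0$, set $\Sigma_i=\Sigma_{i-1}\pm t_i$, with the sign opposite to that of $\Sigma_{i-1}$ and arbitrary if $\Sigma_{i-1}=0$. By induction,

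$$|\Sigma_i|\le\max(T_{i-1}-t_i,\ t_i)\le T_i\to0 .$$

This produces signs $\chi(k)$ with $\sum_{Z_D}\chi(k)m_D(k)=0$. Reverse all of them if necessary so that $\chi(0)=1$, and extend $\chi$ periodically. Then $s(k)=(-1)^{k_1+\dots+k_d}\chi(k)$ is a null pattern. $\blacksquare$

### C. Proof of Thm. 2

For even $D\ge4$, take $\chi=1$ on $D\mathbb Z$ and $\chi=-1$ elsewhere. With $s(k)=(-1)^k\chi(k)$,

$$(q*s)(0)=R\,(2P_D-1),\qquad P_D\triangleq\frac1R\sum_ja_{jD}=\frac1D\sum_{j=0}^{D-1}\phi\!\left(\frac{2\pi j}{D}\right).$$

By (4), $P_D$ decreases continuously and strictly from 1 to $1/D$ as $\nu$ increases. It equals $1/2$ at a unique value $\nu^{(D)}$, and there $s$ is a null pattern. For each fixed $\nu$, one has $P_D>1/R$ and $P_D\to1/R$ as $D\to\infty$. Hence $\nu^{(D)}>\nu_1$ and $\nu^{(D)}\to\nu_1$. Now apply Prop. 3, taking $\ell=M/2-1$ for the last assertion. $\blacksquare$

## Appendix II. Proof of Prop. 3

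Let $s$ be a null pattern. An integer $p$ will also denote the pixel $pe_1$, and $x_+=\max(x,0)$.

*Step 1: constants.* By Prop. 1(ii), a period $D$ of $s$ can be chosen so that

$$\kappa\triangleq a_D\nu^{-D}\ge8,\qquad a_D^2\le\tfrac1{60}.$$

Set $\eta=1/(20\kappa)$ and $b=\frac14+\frac1{2\kappa}$. Then $a_D\nu^D=a_D^2/\kappa\le\eta/3$.

For a multiple $J\ge2D$ of $D$, let $\gamma=a_J/2$ and

$$\delta(J)=2\left|\frac{\nu^Da_{J-D}}{a_J}-1\right|+2\left|\frac{a_{J+D}}{\nu^Da_J}-1\right|+2\nu^{-D}\left(\sum_{r\ge2}\gamma^{-r}a_{rJ-D}+\sum_{r\ge1}\gamma^r\right).$$

As $J\to\infty$, the first two terms and the last series tend to zero by Prop. 1(ii). That proposition also gives $c_1k\nu^k\le a_k\le c_2k\nu^k$ for $k\ge1$, with $c_1,c_2>0$. Consequently,

$$\sum_{r\ge2}\gamma^{-r}a_{rJ-D}\le c_2\nu^{-D}J\sum_{r\ge2}r\left(\frac2{c_1J}\right)^r=O(1/J).$$

Fix $J$ with $\delta(J)\le\eta/3$, and put $A_j=2\gamma^j$. Choose $c>0$ with $cJ<1/2$ and $\gamma^c>\nu^{1/3}$. For large $\ell$, the integer $n=\lfloor c\ell\rfloor$ satisfies

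$$nJ+D\le\ell/2,\qquad \nu^{\ell/3}\le\tfrac13\eta\,\nu^DA_n. \tag{6}$$

*Step 2: the image.* For $1\le j\le n$, call the pixels $jJ$ and $jJ+D$ the *gates* of level $j$. Set

$$\theta_0=-R^d,\qquad\theta_{jJ}=-bA_j,\qquad\theta_{jJ+D}=-\tfrac34\nu^DA_j .$$

At all other pixels of the patch $\|k\|_\infty\le\ell$, set $\theta_k=R^ds(k)$. The rest of the image is zero.

From now on, $\lambda\in[1/8,3/8]$. Define $\xi_k=\lambda s(k)-u_k$ for $k\in\mathbb Z^d$, so that $|\xi_k|\le2\lambda<1$. The inverse of $h$ is summable, whence $\|\mathbf H^{-1}\underline w\|_\infty\le C\nu^\ell$. By (2), for large $\ell$,

$$\|\hat{\underline\theta}-\underline\theta\|_\infty\le C\nu^\ell+\tfrac38R^d<R^d .$$

Every pixel of the patch that is not a gate therefore keeps the sign of $\theta_k$. It follows that $\xi_0=2\lambda$, and that $\xi_k=0$ at the other non-gate pixels of the patch.

*Step 3: equations for the gates.* At a gate $p$, one has $s(p)=1$ and $(q*s)(p)=0$. Define $V_p=\xi_p-\hat\theta_p$. Since $q(0)=1$, (2) gives

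$$V_p=-\theta_p-\sum_ka_{p-k}\,\xi_k+\epsilon_p, \tag{7}$$

where the sum runs over the origin and the other gates. The coefficients are positive because all the separations are even.

The term $\epsilon_p$ collects the noise and all sites of $\mathbb Z^d$ outside the patch, including periodic copies. These sites are at distance more than $\ell/2$ from $p$. Thus, for large $\ell$,

$$|\epsilon_p|\le C\nu^\ell+dR^{d-1}\sum_{|i|>\ell/2}a_i\le\nu^{\ell/3}. \tag{8}$$

By (2), $\xi_p\in[0,2\lambda]$, with $\xi_p=0$ if $\hat\theta_p>0$ and $\xi_p=2\lambda$ if $\hat\theta_p<0$. Hence $\xi_p=\min((V_p)_+,2\lambda)$.

The sum in (7) is nonnegative, so (6) and (8) imply $V_{jJ}<A_j$ and $V_{jJ+D}<\nu^DA_j$. Since $A_j\le a_J<1/4\le2\lambda$, the upper limit is never reached, and $\xi_p=(V_p)_+$.

For $0\le j\le n$, define

$$\alpha_j=\frac{\xi_{jJ}}{A_j},\qquad\beta_j=\frac{\xi_{jJ+D}}{\nu^DA_j},\qquad X_j=2(\alpha_j+\beta_j).$$

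All $\alpha_j,\beta_j$ lie in $[0,1]$. At level zero, $\alpha_0=\lambda$, $\beta_0=0$, and $X_0=2\lambda$.

Divide (7) by $A_j$ at the first gate of level $j$, and by $\nu^DA_j$ at the second. The contributions are as follows.

- Level $j-1$ contributes $2\alpha_{j-1}+2\beta_{j-1}\nu^Da_{J-D}/a_J$ at the first gate. At the second, it contributes $2\alpha_{j-1}a_{J+D}/(\nu^Da_J)+2\beta_{j-1}$.
- The other gate of level $j$ contributes $a_D\nu^D\beta_j\le\eta/3$ at the first gate, and $\kappa\alpha_j$ at the second.
- Level $j-r$, for $r\ge2$, contributes at most $2\nu^{-D}\gamma^{-r}a_{rJ-D}$.
- Level $j+r$, for $r\ge1$, contributes at most $2\nu^{-D}\gamma^r$.
- The term $\epsilon_p$ contributes at most $\eta/3$ in absolute value.

Since $\delta(J)\le\eta/3$, one obtains

$$\alpha_j=(b-X_{j-1}+\rho_j)_+,\qquad\beta_j=\left(\tfrac34-X_{j-1}-\kappa\alpha_j+\tilde\rho_j\right)_+, \tag{9}$$

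with $|\rho_j|,|\tilde\rho_j|\le\eta$ for every $\lambda\in[1/8,3/8]$.

*Step 4: doubling.* Without the error terms, (9) sends the inputs $X_{j-1}=\frac14,\ b,\ \frac34$ to the outputs

$$X_j=\tfrac1\kappa,\quad1-\tfrac1\kappa,\quad0,$$

respectively. The error terms change $X_j$ by at most $2(\kappa+2)\eta\le1/8$. Call a value *low* if it is at most $1/4$, and *high* if it is at least $3/4$. Since $\kappa\ge8$, the three inputs give a low, a high, and a low output.

Each $X_j$ is continuous in $\lambda$. The claim is that $X_j$ is alternately low and high at $2^j+1$ increasing values of $\lambda$. For $j=0$, take $\lambda=1/8$ and $3/8$.

Suppose the claim holds for $j-1$. On each of the $2^{j-1}$ intervals between consecutive points, $X_{j-1}$ passes through $\frac14,b,\frac34$ in this order or in the reverse order. On each interval, $X_j$ is therefore low, then high, then low. This gives $2^{j-1}$ high values separated and flanked by low values, which proves the claim.

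Finally, $X_n$ is affine in $\lambda$ on every segment of the path. By the claim, it has at least $2^n$ successive pieces whose slopes alternate in sign. At least $2^n$ segments thus meet $[1/8,3/8]$. $\blacksquare$

## Appendix III. Proof of Thm. 3

The eigenvalues of $\mathbf G$ are at least $g_*\triangleq\hat g(\pi)^{2d}$. The first step is to show that

$$\|\mathbf G_{SS}^{-1}\mathbf G_{Sj}\|_1\le C_1 \tag{10}$$

for every pixel set $S$ and every $j\notin S$, using the weighting argument of [14].

Choose $t>0$ such that $\sum_k(h*h)(k)(e^{t\|k\|_1}-1)\le g_*/2$. Let $\mathbf W$ be diagonal with entries $e^{t\operatorname{dist}(k,j)}$, $k\in S$, where the distance is the periodic $l_1$ distance. The absolute row and column sums of $\mathbf W\mathbf G_{SS}\mathbf W^{-1}-\mathbf G_{SS}$ are at most $g_*/2$, and so is its spectral norm. Therefore,

$$\|\mathbf W\mathbf G_{SS}^{-1}\mathbf G_{Sj}\|_2\le\frac2{g_*}\|\mathbf W\mathbf G_{Sj}\|_2\le\frac2{g_*}\sum_k(h*h)(k)e^{t\|k\|_1}.$$

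Since $\sum_ke^{-2t\|k\|_1}<\infty$, the Cauchy–Schwarz inequality gives (10).

Now fix $j$. Let $\underline h_j$ be the $j$th column of $\mathbf H$, and let $\mathbf P$ project onto the span of the other columns. Let $\hat{\underline\theta}^{(j)}(\lambda)$ be the lasso estimate with pixel $j$ held at zero. It depends on $\underline y$ only through $\mathbf P\underline y$. Define

$$Z=\underline h_j'(\mathbf I-\mathbf P)\underline y,\qquad f(\lambda)=\underline h_j'\left(\mathbf P\underline y-\mathbf H\hat{\underline\theta}^{(j)}(\lambda)\right).$$

By (2), $\hat\theta_j(\lambda)=0$ if and only if $|Z+f(\lambda)|\le\lambda$. At every breakpoint of the path, some pixel is zero but is nonzero arbitrarily nearby. For that pixel,

$$Z=\pm\lambda-f(\lambda). \tag{11}$$

It suffices to bound the expected number of solutions of (11) for each $j$.

Condition on $\mathbf P\underline y$. This fixes $f$ and $\Lambda=\max_{i\ne j}|\underline h_i'\underline y|$. The variable $Z$ is Gaussian, independent of $\mathbf P\underline y$, and has variance at least $\sigma^2g_*$.

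For $\lambda\ge\Lambda$, the function $f$ is constant, so (11) has at most two solutions there. On $(0,\Lambda)$, $f$ is piecewise linear with $|f'|\le C_1$, by (10). For either sign, the integral over $Z\in\mathbb R$ of the number of solutions in $(0,\Lambda)$ equals the total variation of $\pm\lambda-f(\lambda)$. This is at most $(1+C_1)\Lambda$. The expected number of solutions is thus at most

$$2+\frac{2(1+C_1)\,E\Lambda}{\sigma\sqrt{2\pi g_*}} .$$

The standard bound for a maximum of Gaussian variables gives

$$E\Lambda\le\|\mathbf G\underline\theta\|_\infty+E\|\mathbf H'\underline w\|_\infty\le C\left(\|\underline\theta\|_\infty+\sigma\sqrt{\log M}\right).$$

Summing over the $M$ pixels completes the proof. $\blacksquare$
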